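# An Average-Case Optimal Learner for Prime Patterns with Any Number of Variables under Long Random Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a learner that infers patterns with an arbitrary number $k$ of variables from positive examples generated by *long random substitutions*. This means that, with probability 0.99, the $k$ substituted strings have total length at most a known bound $B$ and each has length at least $C\log B$ for a constant $C$. Moreover, none of their letters can be predicted from the rest with probability above $1/3$. The lengths may otherwise follow any joint distribution with finite means. The learner converges after an expected number of $O(\log(k+1))$ examples, whatever the pattern length, and runs in time *linear* in its input.

It exactly identifies every *prime* pattern, that is, every pattern not obtained by replacing a variable with $xwy$ for new variables $x,y$ and a constant word $w$. For any other pattern it returns the underlying prime pattern. A variant returns the pattern itself if all such words $w$ have length at least a constant times $\log B$.

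The number of examples is optimal. Further lower bounds show that logarithmic substitution length is needed for this guarantee, that short words $w$ cannot be recovered, and that the result fails over a binary alphabet.

## 1. INTRODUCTION

A pattern in the sense of Angluin [1] is a string of constants and variables, such as $xayybx$. Its language consists of the words obtained by replacing each variable consistently with a nonempty string. A learner sees only these words and is not told where a replacement begins or ends. In Gold's model [7] it reads one example after another, and its guesses have to stabilize on the target.

The natural cost of this process is the *total learning time*, the work done before the guesses stabilize (cf. [4]). An adversary can withhold informative examples indefinitely, so one studies the expected cost on random examples. Reischuk and Zeugmann [12] did this for one variable. Under weak assumptions on the distribution, their learner needs a constant expected number of rounds and linear expected time, and it does not wait for short examples. They proposed the extension to a small fixed number $k>1$ of variables as a research problem, noting that new tools are needed even for two.

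Let us review what is known for more variables. The learner of Lange and Wiehagen [10] handles all patterns, but it depends on examples in which every variable is replaced by a single letter. Its average behavior was analyzed by Zeugmann [14] and by Rossmanith and Zeugmann [13]. If variables independently receive strings of length one with probability $\alpha$, their bound contains the factor $\alpha^{-k}$, and for $\alpha=0$ the learner fails. Kearns and Pitt [9] PAC-learn $k$-variable patterns for fixed $k$ under product distributions. They also use negative examples and output a union of patterns. Case *et al.* [3] treat a subclass of the patterns without repeated variables. For repeated variables and substitutions of widely varying length, we know of no published bound that is polynomial in $k$.

We show that long examples permit an optimal solution, even for unbounded $k$. Suppose that, with probability 0.99, the substituted strings have total length at most a known bound $B$ and individual lengths at least $C\log B$. Suppose also that each letter has conditional probability at most $1/3$, and that an example $X$ has finite expected length. Then every prime pattern is learned in $O(\log(k+1))$ expected rounds and expected total time $O(E[|X|]\log(k+1))$. For an arbitrary pattern we obtain its *contraction*, the prime pattern from which it arises by splitting variables. If every split is marked by a sufficiently long constant word, of length $\Omega(\log B)$, the pattern itself can be recovered.

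These conditions on the distribution do not involve the pattern length $n$. For a fixed distribution satisfying them, we thus get constant expected rounds and expected time $O(n)$, as in [12]. Our class of distributions is narrower than the one treated there for $k=1$. Section 7 shows that restrictions on the lengths, the splits and the alphabet cannot be avoided for our bounds.

Independence of $n$ is the main difficulty. The constants of a long pattern may contain every word that could be substituted, so a single example need not reveal any variable. We scan two examples in lockstep, in such a way that coincidences can mislead the scan only near $O(k)$ places of the pattern. This yields the order of the variables. The constants are then found by voting.

Several ingredients are borrowed. Locating a variable through its repetitions and delimiting constants through random first and last letters come from [12], where voting is also suggested. The uniqueness of random factors of logarithmic length is familiar from sequencing by hybridization [5], and our copying step resembles the parsing of Ziv and Lempel [15].

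## 2. PRELIMINARIES

Let $\Sigma$ be a fixed alphabet with $s\ge2$ letters. Constants in asymptotic notation may depend on $s$. A *substitution* $h$ assigns a nonempty word to each variable, and $L(\pi)$ is the set of all words $h(\pi)$. We identify patterns that differ by a renaming of variables. Distinct patterns then generate distinct languages [1].

The target has length $n$ and $k\ge1$ distinct variables. We write it as
$$\pi=w_0\,y_1\,w_1\,y_2\cdots y_t\,w_t ,$$
where the $y_i$ are variables and the *blocks* $w_i$ belong to $\Sigma^*$. An index $1\le i\le t$ is called an *occurrence*. Let $f(i)$ be the least index with $y_{f(i)}=y_i$. The occurrence $i$ is *first* if $f(i)=i$ and *repeated* otherwise. Let $y_0$ and $y_{t+1}$ be two special end markers.

DEFINITION 1. The triples $e_i=(y_i,w_i,y_{i+1})$, $0\le i\le t$, are the *links* of $\pi$. Those with $1\le i<t$ are *inner* links. An inner link $e_i$ is *private* if every link with left end $y_i$ and every link with right end $y_{i+1}$ equals $e_i$. A pattern without private links is *prime*.

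The left variable of a private link appears in $\pi$ strictly before the right one. Hence the private links arrange the variables into disjoint maximal *chains* $x_1u_1x_2\cdots u_{r-1}x_r$ with $r\ge1$. The variables of a chain appear only in complete *copies* of it. Replacing each chain by one variable gives a prime pattern $\bar\pi$, the *contraction* of $\pi$. For instance, $xayzxaybz$ contracts to $xzxbz$. All one-variable patterns are prime.

An example is a word $X=h(\pi)$, where $h$ is drawn from a distribution $\mu$ on substitutions. Different examples are independent, but the strings within one substitution need not be.

DEFINITION 2. A learner reads one example per *round* and maintains a hypothesis. It *converges* to $\psi$ if the hypothesis equals $\psi$ from some round on. Its *total learning time* is the number of steps up to that round. A *stochastic finite* learner receives a parameter $\delta$, reads finitely many examples and outputs one hypothesis, which must be correct with probability at least $1-\delta$.

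Steps are counted on a unit-cost random access machine with word size logarithmic in the input length. For reading to have finite expected cost, we need

***Assumption* 1.** $E[|X|]<\infty$.

## 3. LONG RANDOM SUBSTITUTIONS

Fix an integer $B\ge2$ and a number $0<p<1$, and put
$$\ell=\lceil 5\log_{1/p}B\rceil .$$
The learner is given $B$ and $\ell$, but neither $k$ nor $n$. We call $h$ *long* if $|h(x)|\ge40\ell$ for every variable $x$ and $\sum_x|h(x)|\le B$. The sum counts each variable once. If a long substitution exists, then $B\ge40k\ell$.

***Assumption* 2.** $\Pr[h\text{ is long}]\ge0.99$.

***Assumption* 3.** Given the lengths of all strings $h(x)$ and all their letters but one, the remaining letter takes each value with probability at most $p$.

By averaging, the same bound holds when fewer letters are given.

To illustrate the assumptions, consider the *length-uniform* distributions of [12]: given the lengths, all letters are independent and uniform. They satisfy Assumption 3 with $p=1/s$. For a sufficiently large constant $C$, Assumption 2 holds in both of the following cases.

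- All lengths lie in $[M,2M]$, where $M\ge C\log(k+1)$ and $B=2kM$.
- The lengths are geometric with mean $M\ge Ck\log(k+1)$, and $B=\lceil200kM\rceil$.

Now let $X=h(\pi)$ and $X'=h'(\pi)$ be two examples. Let occurrence $i$ occupy the positions $[a_i,b_i)$ of $X$, and put $b_0=1$ and $a_{t+1}=|X|+1$. Then $w_i$ occupies $[b_i,a_{i+1})$. Primed symbols refer to $X'$, and the following notions apply to both examples.

The *gram* at position $q$ is $X[q\ldots q+\ell-1]$. A gram that would leave the word is undefined and matches nothing. The position $q$ is

- *constant* if its gram lies within a block;
- *pure* if $a_i\le q\le b_i-\ell$ for some $i$, in which case its *origin* is $(y_i,q-a_i)$;
- *deep* if $a_i+17\ell\le q\le b_i-\ell$ for some $i$.

The last interval is the *deep part* of occurrence $i$. A *pure gram* is the gram at a pure position.

DEFINITION 3. The following positions are *critical*.

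(i) All positions within distance $5B$ of $a_i$, for each occurrence $i$ such that $i$ or $i-1$ is a first occurrence.

(ii) The positions $b_g+d$ and $b_j+d$, for each first occurrence $g$. Here $j$ is the least index with $y_j=y_g$ and $e_j\ne e_g$, if there is one, and $d$ is the length of the longest common prefix of $w_g$ and $w_j$.

The pair $(X,X')$ is *good* if $h$ and $h'$ are long and the following holds. Whenever a pure gram of either example appears at a critical position of either example, that position is a pure position of the same example and has the same origin.

All positions of first occurrences are critical. So in a good pair no pure gram of $X$ equals a pure gram of $X'$.

LEMMA 1. *Under Assumption 3, condition on any lengths for which $h$ and $h'$ are long. Then the pair is good with probability at least $1-3B^{-2}\ge0.998$.*

*Proof.* The lengths determine the critical positions. Each example has at most $2k(10B+1)+2k\le22kB$ of them, and at most $B$ origins. There are thus at most $88kB^2\le3B^3$ forbidden equalities.

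Consider one of them, between $\ell$ consecutive letters $\xi_1,\ldots,\xi_\ell$ of a string $h(x)$ and a gram $\eta_1\cdots\eta_\ell$. The second gram meets at most two occurrences. If it meets two occurrences of $x$, it uses only the last $\ell$ letters of one and the first $\ell$ letters of the other, and the $\xi_j$ cannot meet both ranges. Hence the grams share letters of $h(x)$ through at most one occurrence, and then at a fixed nonzero displacement.

Expose all letters other than the $\xi_j$. Then expose the $\xi_j$ in increasing or decreasing order, chosen so that $\eta_j$ is always known before $\xi_j$. Equality has probability at most $p^\ell\le B^{-5}$. Finally, $B\ge40$. ∎

## 4. SCANNING TWO EXAMPLES

The scan keeps pointers $P$ in $X$ and $P'$ in $X'$ near corresponding places of $\pi$. For each example it maintains a *dictionary*, which stores a gram together with the first position from which it was entered. It also marks certain positions as *open*, as *cuts* or as *entries*. Open positions are those found not to be constant, and cuts lie shortly after the end of a variable. Let
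$$\mathit{back}(r)=\max\{c\le r\mid c-3\ell\text{ is open}\}.$$

There are three subroutines. The last two are described for $X$ and work symmetrically for $X'$.

**SKIP.** While the gram of $X$ at $P$ appears in $X'$ within distance $3\ell$ of $P'$, increase both pointers by $\ell$. Afterwards increase both by $7\ell$.

**EXPLORE($\Delta$).** Enter the grams at $P-17\ell,\ldots,P-1$ into the dictionary. Then visit $q=P,P+1,\ldots$. If the gram at $q$ does not appear in $X'$ within distance $2B$ of $q+\Delta$, mark $q$ as open and enter its gram. Halt once the last $2\ell$ visited positions were all open and had grams that were already stored. Then set $P:=\mathit{back}(q)$ and mark $P$ as a cut. If the grams of $X$ are exhausted first, report the end.

**COPY.** Let $r_0$ be the stored position of the gram at $P$, and let $\sigma=P-r_0$. Find the least $r\ge r_0$ that is a cut or satisfies $X[r]\ne X[r+\sigma]$. Leaving the word counts as a mismatch. Put $c=\mathit{back}(r)$, mark $r_0$ as an entry and $c$ as a cut, and set $P:=c+\sigma$. Record a *run* with *source* $[r_0,c)$, *shift* $\sigma$ and *target* $[r_0+\sigma,c+\sigma)$.

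***Algorithm* 1 (the scan).**

```
P := 1;  P' := 1;
repeat
   SKIP;
   if P > |X| then stop;
   if the gram at P is in the dictionary of X
      then COPY in X and in X'
      else Δ := P' − P;
           EXPLORE(Δ) in X and EXPLORE(−Δ) in X';
           if the end was reported then stop.
```

LEMMA 2. *On a good pair the scan stops after $O(|X|+|X'|)$ steps, and the following holds in $X$.*

(a) *No constant position is open. A deep position is open if and only if its occurrence is first.*

(b) *No deep position is a cut or an entry.*

(c) *The repeated occurrences are partitioned into sets, one for each run. The run with set $I$ has shift $a_j-a_{f(j)}$ for all $j\in I$. Its target contains the deep parts of these $j$, its source contains those of the $f(j)$, and neither meets any other deep part. Targets are pairwise disjoint and contain no open position.*

*Proof.* We show that each iteration starts with an index $i$ for which the invariants below hold in both examples. Call a first occurrence $g\le i$ *closed* if $g+1$ is a repeated occurrence, or if some $j\le i$ has $y_j=y_g$ and $e_j\ne e_g$.

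(I1) The pointer lies in $[b_i,b_i+3\ell)$.

(I2) All stored positions are critical. A pure gram with origin $(x,o)$ is stored if and only if $x\in\{y_1,\ldots,y_i\}$. Its stored position is then at offset $o$ in the first occurrence of $x$.

(I3) No constant position is open. The open deep positions are exactly those of the first occurrences up to $i$.

(I4) Every cut lies in an interval $[b_g,b_g+3\ell)$ with $g$ closed, and each such interval contains a cut.

Initially they hold with $i=0$. We will use the following consequence of (I3). For a first occurrence $g$ that has been explored,
$$b_g\le r\le\max\{b_g+3\ell-1,\ a_{g+1}+2\ell\}\quad\Longrightarrow\quad \mathit{back}(r)\in[b_g,b_g+3\ell). \tag{1}$$
Indeed, $b_g-3\ell$ is deep and hence open, while $c-3\ell$ is constant whenever $b_g+3\ell\le c\le r$.

*SKIP.* The difference $P'-P$ stays within less than $3\ell$ of $b'_i-b_i$. So the loop continues as long as $P$ is a constant position of $w_i$. If $i=t$, the scan therefore stops.

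Let $i<t$. If $P-a_{i+1}$ reaches $[6\ell,7\ell)$, then $P$ and all tested positions of $X'$ are pure, and the test fails. Thus the loop ends with
$$-\ell<P-a_{i+1}<7\ell\qquad\text{and}\qquad-4\ell<P'-a'_{i+1}<10\ell .$$
After the final increase, both offsets lie strictly between $3\ell$ and $17\ell$. By (I2), COPY is chosen exactly when $i+1$ is repeated.

*EXPLORE.* Let $j>i+1$ be the next repeated occurrence, or $j=t+1$ if there is none. The variables $y_{i+1},\ldots,y_{j-1}$ are distinct, so
$$|(b'_g-b_g)-\Delta|<B+3\ell\le2B\qquad\text{for }i\le g<j .$$
Consequently no constant position visited before $a_j$ becomes open. For a pure position of an occurrence $g$ with $i<g\le j$, all tested positions of $X'$ are within $5B$ of $a'_g$. They are critical, so by goodness the position becomes open when visited.

Up to and including occurrence $j$, every position entered into the dictionary is critical. A pure gram can therefore be entered only from a position with its own origin. It follows that pure grams of first occurrences are not yet stored when visited. All of them do get stored, including those just before $P$. The pure grams of occurrence $j$ are already stored when visited.

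Any $2\ell$ consecutive positions carrying grams include a pure or a constant one. Hence the subroutine cannot halt before $a_j$. If $j=t+1$, it reports the end. Otherwise it halts at some $q\in[a_j,a_j+2\ell)$, and by (1) the invariants hold with $j-1$ in place of $i$.

*COPY.* By (I2), $r_0$ lies in occurrence $f(i+1)$ at an offset strictly between $3\ell$ and $17\ell$. Put $g=f(i+1)+u$ and $j=i+1+u$, where $u\ge0$ is least such that $g$ is closed or $e_g\ne e_j$. Such a $u$ exists, since the stretch of first occurrences beginning at $f(i+1)$ ends before $i+1$ with a closed one. It is the same in both examples.

The preceding links agree, so $y_j=y_g$ and there is no mismatch before $b_g$. By (I4), there is no cut in $[r_0,b_g)$ either. If $g$ is closed, the comparison stops at some $r<b_g+3\ell$.

If $g$ is not closed, then $j$ is the least index with $y_j=y_g$ and $e_j\ne e_g$. This is because the occurrences strictly between $i$ and $j$ carry variables other than $y_g$. With $d$ as in Definition 3, the positions $b_g+d$ and $b_j+d$ are critical. If both blocks are longer than $d$, or if $X$ ends before $b_j+d$, there is a mismatch at these positions. Otherwise one of them starts an occurrence, and the other cannot have the same origin, since $e_g\ne e_j$. Their grams then differ by goodness. Either way $r<a_{g+1}+\ell$.

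In all cases (1) applies, and the invariants hold with $j$ in place of $i$. The recorded run has the set $I=\{i+1,\ldots,j\}$. Targets and explored intervals follow one another from left to right without overlap. This proves (a), (b) and (c).

*Time.* A suffix tree assigns integer names to all grams in linear time [8], so the dictionaries can be arrays. There are at most $t+1$ iterations, and $t\ell\le|X|$. Each subroutine spends $O(\ell)$ steps plus time proportional to the blocks and occurrences it crosses. Each of these is crossed a bounded number of times.

For the test in EXPLORE, keep a table of the multiplicities of the names in the window centered at $q+\Delta$. Each call starts this center at $P'$, and these starting points increase. So the center travels a total distance of at most $2|X|+|X'|$, and the table is maintained in linear time. ∎

## 5. RECOVERING VARIABLES AND CONSTANTS

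Throughout this section the scan has been run on a good pair. The *window* of a position $q$ is $[q,q+19\ell]$. Call $r$ a *marker* if all positions of its window are open and none is a cut or an entry. Give the *label* $r$ to the marker $r$ itself, and to $r+\sigma$ for every run with shift $\sigma$ whose source contains $r$. By Lemma 2(c), no position gets two labels.

A labeled position $q$ *belongs to* occurrence $j$ if its window meets the deep part of $j$. Equivalently,
$$a_j-2\ell\le q\le b_j-\ell. \tag{2}$$

LEMMA 3. *Every labeled position belongs to an occurrence, and all positions in $[a_j+17\ell,\,b_j-20\ell]$ are labeled, for every $j$. If $q$ belongs to $j$, then the positions with the same label are exactly*
$$q+a_{j'}-a_j\qquad\text{with }y_{j'}=y_j,$$
*and their windows hold equal words.*

*Proof.* Open positions are not constant. A stretch of open positions without a deep one thus consists of fewer than $2\ell$ impure positions and at most $17\ell$ pure ones. So every marker belongs to an occurrence, which is first by Lemma 2(a).

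A source begins at an entry and ends at a cut. It therefore contains the window of a marker entirely or misses it. If a marker belongs to $g$, the sources containing it are precisely those containing the deep part of $g$. By Lemma 2(c) there is one for each repeated occurrence $j'$ of $y_g$, with shift $a_{j'}-a_g$. Conversely, if a labeled position in a target belongs to $j$, then Lemma 2(c) shows that its marker belongs to $f(j)$. This gives the stated positions. Their windows agree because a source and its target hold the same word.

Finally, for a first occurrence $g$, all positions in $[a_g+17\ell,b_g-20\ell]$ are markers by Lemma 2(a) and (b). ∎

DEFINITION 4. Let $\psi=v_0z_1v_1\cdots z_\tau v_\tau$ be $\pi$ or $\bar\pi$, and view $X$ as an instance of $\psi$. A *frame* of $X$ for $\psi$ consists of the variable sequence $z_1\cdots z_\tau$ and positions $\alpha_1,\ldots,\alpha_\tau$, called *anchors*. Each $\alpha_i$ lies in the image of the $i$-th variable occurrence, and occurrences of the same variable have their anchors at the same offset.

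LEMMA 4. *From a good pair, a frame of $X$ for $\bar\pi$ can be computed in linear time.*

*Proof.* Replace each labeled letter of $X$ by a variable named after its label, and call the resulting pattern $\pi^*$. We compare its private links with those of $\pi$.

*Claim.* Let $q$ belong to $j$ and $q'\ge q$ belong to $j+1$. If $q=q'$, or if $q$ and $q'$ are joined by a private link of $\pi^*$, then $e_j$ is private.

To see this, note that by Lemma 3 the shifts taking $a_j$ to the occurrences of $y_j$ are the same as those taking $a_{j+1}$ to the occurrences of $y_{j+1}$. They preserve the word $X[q\ldots q'+19\ell]$, which covers the block $w_j$. So the occurrences of the two variables come in pairs separated by the word $w_j$. No occurrence $g$ lies inside such a gap, because the labeled position $a_g+17\ell$ would lie strictly between the shifted $q$ and $q'$. This proves the claim.

By (2) and the claim, all occurrences to which a labeled position belongs lie in one copy of a chain. The labeled positions thus fall into consecutive nonempty groups, one per copy.

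The last position of a group belongs to the last occurrence $j$ of its copy, and the first position of the next group belongs to $j+1$. Since $e_j$ is not private, the claim shows that the link of $\pi^*$ between them is not private.

On the other hand, by Lemma 3 all copies of a chain carry the same labels at the same offsets, and these labels appear nowhere else. The text between two consecutive positions of a group is covered by the image of the chain and the window of the first of the two. Hence it is the same in all copies, and every link within a group is private.

The contraction of $\pi^*$ therefore has the same variable sequence as $\bar\pi$. As anchor take the first position of each group plus $2\ell$. Its offset lies in $[0,19\ell]$ and depends only on the chain. Private links are found in linear time by comparing each link with the first link having the same left end and with the first link having the same right end. ∎

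So for any $p<1$, two examples with long substitutions reveal the order of the variables of $\bar\pi$ with probability at least $1-3B^{-2}$. For the constants we assume from now on that $p\le1/3$.

A frame for $\psi$ shows which inner links are equal: they must have the same variables and the same text between their anchors. For an inner link that is not private, define its *partner* as the first different link with the same left end. If there is none, take the first different link with the same right end. The variable sequence together with the partners is called the *shape*. It depends only on $\psi$ and is computed in linear time by the comparisons just described.

Consider link $i$, and suppose that its partner $i'$ has the same left end. The other case is symmetric. Read $X$ to the right from $\alpha_i$ and from $\alpha_{i'}$. Let $D$ be the position in the first reading at which they first differ, and put $D=\alpha_{i+1}+2$ if they agree that far. We call $D$ the *fork* of the link.

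Let $d$ be the length of the longest common prefix of $v_i$ and $v_{i'}$. Let $d+F$ be the length of the longest common prefix of the two suffixes of $X$ starting at these blocks. If $F\le1$, the fork lies $d+F$ positions after the start of $v_i$. We write $Z(z)$ for the word replacing the variable $z$ of $\psi$.

LEMMA 5. *Condition on lengths for which $h$ is long, and let $c\in\Sigma$. Then*
$$\Pr[F=0]\ge\tfrac23,$$
$$\Pr[F=0\text{ and }Z(z_i)\text{ does not end in }c]\ge\tfrac49,$$
$$\Pr[F\le1\text{ and }Z(z_{i+1})[1+F]\ne c]\ge\tfrac49 .$$

*Proof.* The first two and last two letters of the words $Z(z)$ are distinct letters of the substitution $h$, so Assumption 3 applies to them.

If both blocks are longer than $d$, or if one has length $d$ and ends the pattern, then $F=0$. Otherwise one block has length $d$ and is followed by a variable $z$. Since the links differ, neither $Z(z)[1]$ nor $Z(z)[2]$ is compared with itself. The event $F\ge1$ depends only on first letters. Hence $\theta=\Pr[F\ge1]\le1/3$ and $\Pr[F\ge2]\le\theta/3$.

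This gives the first bound. The second follows by exposing the last letter of $Z(z_i)$ after the first letters. In the third event, the case $F=0$ has probability at least $2/3-\theta$, and the case $F=1$ has probability at least $\theta(1-1/3-1/3)$. Their sum is at least $4/9$. ∎

## 6. LEARNING PATTERNS WITH MANY VARIABLES

### 6.1. *The Algorithm*

***Algorithm* 2.** The input consists of $m$ pairs of examples.

1. Scan each pair, and compute a frame and a shape for its first example.
2. Select the shape produced by a majority of the pairs. Pairs that did not produce it abstain from voting.
3. For each inner link, compute its fork $D$ in each voting example. Call an integer $j$ *stable* if one letter equals $X[D+j]$ in more than $3m/5$ examples. Let $j_+$ be the least unstable integer $\ge0$ and $j_-$ the greatest unstable integer $<0$. The block of this link consists of the winning letters for $j_-<j<j_+$.
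4. Obtain the first and last blocks by the same vote, proceeding inward from the two ends of the examples.

The work on a pair is abandoned if an operation is undefined or the linear time bound for good pairs is exceeded. The whole algorithm is likewise stopped after a sufficiently large linear number of steps. If it is stopped or finds no majority, it outputs the pattern $x$.

### 6.2. *Proof of Correctness*

A *test event* for a pair is specified by three variables of $\pi$, not necessarily distinct, and a subset of $\Sigma^{12}$. It occurs if the pair is good and the first two and last two letters of the three strings under $h$ form a tuple in that subset. There are $O(k^3)$ test events, however long $\pi$ is.

Call the sample *typical* if every test event has relative frequency at least its probability minus $0.02$. By Hoeffding's inequality,
$$\Pr[\text{the sample is not typical}]=O\big(k^3e^{-m/1250}\big). \tag{3}$$

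LEMMA 6. *Under Assumptions 2 and 3 with $p\le1/3$, Algorithm 2 outputs $\bar\pi$ on every typical sample.*

*Proof.* Suppose that a condition on these twelve letters has probability at least $\gamma$ for all lengths making $h$ long. By Assumption 2 and Lemma 1, the fraction of pairs that are good and satisfy it is at least
$$0.98(\gamma-0.002)-0.02. \tag{4}$$
For $\gamma=1$ this exceeds $0.95$, so the correct shape is selected.

Consider an inner link, with the notation of Lemma 5. If $F=0$, the block $v_i$ occupies the offsets $-d,\ldots,|v_i|-d-1$ from the fork. For $\gamma=2/3$ the value (4) exceeds $3/5$. So these offsets are stable and the correct letters win.

For $\gamma=4/9$ the value (4) exceeds $2/5$. By the second bound of Lemma 5, every letter $c$ is contradicted at offset $-d-1$ by more than $2m/5$ examples. By the third bound, the same holds at offset $|v_i|-d$. Both offsets are unstable, and exactly $v_i$ is returned.

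The first block is a prefix of every example. The letter after it differs from any given letter with probability at least $2/3$, so the vote stops there. The last block is symmetric.

Finding the forks costs linear time per example, since each search essentially stays between two consecutive anchors. Voting costs $O(mn)$, and every example has length at least $n$. Hence the time limit is not reached. ∎

### 6.3. *Patterns with Long Private Links*

LEMMA 7. *Under the assumptions of Lemma 6, suppose that the block of every private link of $\pi$ has length at least $60\ell$. Then a linear-time variant of Algorithm 2 outputs $\pi$ on every typical sample.*

*Proof.* By (2) and the claim in Lemma 4, no labeled position now belongs to two occurrences. Consecutive labeled positions of one occurrence are at most $19\ell$ apart, by Lemma 3. Across a private link they are at least $59\ell$ apart. So contracting only those private links of $\pi^*$ that have fewer than $20\ell$ constants gives a frame for $\pi$. Links that are not private are treated as before.

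For a private link with block $w$, take the text from the last labeled position of its left occurrence to the next anchor. In a good pair it has the form $uwu'$ with $1\le|u|,|u'|\le20\ell$. Output a longest word that is a factor of at least $0.94m$ of these texts. This takes time linear in their total length [8, Section 9.7]. By (4), $w$ qualifies.

Let $v\ne w$ with $|v|\ge|w|$. We show that $v$ is not a factor of $uwu'$ as long as the last letter of $u$ and the first letter of $u'$ each avoid a fixed set of at most two letters. If all factors of $v$ of length $|w|$ equal $w$, then both words are powers of one letter, and it suffices to avoid that letter. Otherwise we may assume $|v|=|w|$.

An appearance of $v$ shifted $r$ places to the right of $w$, with $1\le r\le20\ell$, requires that $w[r+1\ldots|w|]$ be a prefix of $v$. It also prescribes the first letter of $u'$. Let $r_1$ be the least shift with this prefix property, and put $w'=w[r_1+1\ldots|w|]$. For any larger such shift, $r-r_1$ is a period of $w'$, and the prescribed letter is $w'[|w'|-(r-r_1)+1]$.

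By the theorem of Fine and Wilf [6], two periods whose sum is at most the length of a word have their greatest common divisor as a period. Since $|w'|\ge40\ell$, each $r-r_1$ is a multiple of the least period of $w'$. All larger shifts therefore prescribe the same letter. Together with $r_1$ this gives at most two letters. Left shifts are symmetric.

Both sets are avoided with probability at least $1/9$. For $\gamma=1/9$ the value (4) exceeds $0.08$, so $v$ does not qualify. ∎

### 6.4. *Complexity Analysis*

Combining (3) with Lemmas 6 and 7 gives our result on stochastic finite learning.

THEOREM 1. *Let $\mu$ satisfy Assumptions 2 and 3 with $p\le1/3$, and let $0<\delta\le1/2$. Given $B$, $\ell$ and $O(\log(k/\delta))$ examples of any $k$-variable pattern $\pi$, Algorithm 2 outputs $\bar\pi$ with probability at least $1-\delta$. It runs in time linear in the total length of the examples. In particular, prime patterns are identified exactly.*

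*If the block of every private link has length at least $60\ell$, the variant of Lemma 7 outputs $\pi$ within the same bounds.*

Since $k\le B$, a sufficient number of examples can be computed from $B$ and $\delta$ alone. For learning in the limit, the learner need not choose this number.

THEOREM 2. *There is a learner that, given $B$ and $\ell$, has the following properties for every $k$-variable pattern $\pi$ and every $\mu$ satisfying Assumptions 1 to 3 with $p\le1/3$.*

(a) *It converges to $\bar\pi$ with probability 1.*

(b) *The expected number of rounds is $O(\log(k+1))$. More than $R$ rounds are needed with probability $O(k^3e^{-cR})$, for a constant $c>0$.*

(c) *The expected total learning time is $O(E[|X|]\log(k+1))$.*

*If the block of every private link has length at least $60\ell$, a variant converges to $\pi$ within the same bounds.*

*Proof.* In stage $j=0,1,\ldots$ the learner reads $2^j$ new pairs and adopts the output of Algorithm 2, or of its variant. Let $A_j$ be the event that this sample is not typical. Stage $j\ge1$ contributes to the total learning time only if $A_i$ occurs for some $i\ge j-1$. By (3), this has probability at most
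$$\epsilon_j=\min\{1,\ Ck^3e^{-c'2^j}\}$$
for suitable constants $C,c'>0$. Since $\sum_j2^j\epsilon_j=O(\log(k+1))$, parts (a) and (b) follow.

For (c), charge each pair a constant times its length. This length may be correlated with $A_j$, so fix one pair of stage $j$. If $2^j>100$, then $A_j$ implies that some test event falls short of its probability by $0.01$ among the other pairs of the stage. The fixed pair is therefore charged only on an event that is independent of it. After adjusting the constants, this event again has probability at most $\epsilon_j$. The expected time is thus $O(E[|X|]\sum_j2^j\epsilon_j)$. ∎

Since $E[|X|]\le n\max_xE[|h(x)|]$, the expected time is $O(n)$ for each fixed distribution.

Prior knowledge of $B$ can be traded for longer substitutions. Take $p=1/3$ and use $B=\max\{|X|,|X'|,2\}$ separately for each pair. This value is determined by the lengths, on which Lemmas 1 and 5 are conditioned. Both theorems then remain valid if Assumption 2 is replaced by the requirement that, with probability $0.98$, both substitutions are long for this value of $B$.

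## 7. LOWER BOUNDS

All distributions in this section are length-uniform with independent lengths, and the learner may have unlimited computing power. *Distance* means total variation distance. If two example distributions have distance $\epsilon$, then telling them apart with success probability $2/3$ requires at least $1/(3\epsilon)$ examples.

First, the number of examples in Theorem 1 is optimal.

THEOREM 3. *Let the lengths be uniform on $\{M,M+1\}$, for any $M\ge1$, and let $\delta\le1/2$. Identifying every prime $k$-variable pattern with probability $1-\delta$ requires at least $\log_{2s}(k/4\delta)$ examples.*

*Proof.* Fix a letter $a$ and choose $u_1,\ldots,u_k$ independently and uniformly from $\{\varepsilon,a\}$. The pattern $\prod_i(u_ix_i)^2$ is prime. Even allow the learner to see the words $u_ih(x_i)$ separately.

Every word in $a\Sigma^M$ has probability at least $\frac12s^{-M-1}$ under both choices of $u_i$. With $m$ examples, the two distributions for coordinate $i$ therefore share mass at least $(2s)^{-m}$. The coordinates are independent, so the success probability is at most $(1-\frac12(2s)^{-m})^k$. If this is at least $1-\delta$, then $\frac k2(2s)^{-m}\le-\ln(1-\delta)\le2\delta$. ∎

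By Markov's inequality, the expected number of rounds in Theorem 2 is optimal as well. Next we show that lowering the substitution length by a constant factor can make polynomially many examples necessary.

THEOREM 4. *Let the lengths be uniform on $\{M,2M\}$. The example distributions of the prime patterns $x_1^2\cdots x_k^2$ and $x_1^2\cdots x_{k+1}^2$ have distance $O(s^M/\sqrt k)$. For $M\le\frac14\log_sk$, distinguishing them requires $\Omega(k^{1/4})$ examples.*

*Proof.* We use a random walk coupling of a classical kind (cf. [11]). Cut an infinite sequence of independent random squares into phrases. A phrase consists of two squares if the first is $(a^M)^2$, and of one square otherwise. The phrases are independent and identically distributed.

Put $\rho=\frac14s^{-2M}$. The phrase $Q_1=(a^{2M})^2$ has probability $2\rho$, and $Q_2=(a^M)^2(a^M)^2$ has probability $\rho$. They spell the same word. Couple two phrase sequences by choosing $(Q_1,Q_2)$ and $(Q_2,Q_1)$ with probability $\rho$ each, and equal phrases otherwise. Once the second sequence has used one more square than the first, choose equal phrases forever.

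If this happens within $\lfloor k/2\rfloor$ phrases, the first $k$ squares of one sequence spell the same word as the first $k+1$ squares of the other. The difference in the numbers of squares is a random walk with steps $+1$ and $-1$, each of probability $\rho$. It fails to reach $1$ in that time with probability $O((\rho k)^{-1/2})$. ∎

Short private links become invisible as the lengths spread out.

THEOREM 5. *Let the blocks of the private links of $\pi$ have length at most $\lambda$, and let the substitution lengths be uniform on $\{M,\ldots,2M\}$. Then the example distribution of $\pi$ is within distance $O(k\sqrt{\lambda s^\lambda/M})$ of an example distribution of $\bar\pi$ that is also length-uniform with independent lengths.*

*Proof.* Consider a private link $(x,w,y)$, and condition on the length of $U=h(x)\,w\,h(y)$. The start of $w$ is then uniform on an interval of $J$ positions. Relative to a uniformly random word, the density of $U$ is $s^{|w|}/J$ times the number of appearances of $w$ starting in that interval.

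Appearances at distance at least $|w|$ are independent, so this density has variance at most $2|w|s^{|w|}/J$. Furthermore, $\Pr[J=j]\le2j/(M+1)^2$ for $1\le j\le M+1$. Hence replacing $w$ by a uniformly random word of the same length, the same in all copies, changes the distribution by $O(\sqrt{\lambda s^\lambda/M})$.

Do this for the fewer than $k$ distinct private links in turn. Afterwards the images of the chains are independent, and each is uniform given its length. ∎

For large $M$, both distributions satisfy Assumption 2 with $B=2kM+n$. So for $s\ge3$, Theorems 1 and 5 give an exact criterion. Two patterns can be told apart with a number of examples that is independent of $B$ and of the admissible distributions if and only if their contractions differ.

Finally, Theorem 1 does not extend to two letters.

THEOREM 6. *Let $\Sigma=\{a,b\}$, and let the lengths be uniform on $\{M,\ldots,2M\}$. The example distributions of the distinct prime patterns $xabyxby$ and $xbayxby$ have distance $O(1/M)$.*

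*Proof.* Put $U=h(x)\,b\,h(y)$ and mark the displayed $b$. An example is $\tilde UU$, where $\tilde U$ arises by inserting $a$ before the mark for the first pattern and after it for the second. Given $|U|$, the marked word is uniform among the $J2^{|U|-1}$ possibilities whose mark lies in a certain interval of $J$ positions.

Over two letters, inserting $a$ after one $b$ gives the same word as inserting it before the next $b$. Moving the mark to the next $b$ therefore matches the two distributions, except when the mark is the last $b$ of the interval. There are at most $2^{|U|}$ exceptions. The distance is thus at most $E[2/J]=O(1/M)$. ∎

## 8. CONCLUSIONS

Under long random substitutions, prime patterns with any number of variables can be learned in linear time from logarithmically many examples. Two examples already reveal the order of the variables. The remaining ones serve to separate constants from random letters and to raise the confidence.

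Several cases remain open. We do not know whether the constants can be recovered when $1/3<p<1/2$. For short substitutions Theorem 4 gives only a polynomial lower bound. The problem there resembles trace reconstruction, for which quasipolynomially many samples suffice [2], and it would be interesting to obtain such a bound for patterns. Unions of patterns and errors in individual letters, both proposed in [12], are not covered by our analysis.
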